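# One Wide Layer Is Not Enough: Collapse of the Neural Tangent Kernel and Failure of Gradient Descent for Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

At initialization, the Neural Tangent Kernel (NTK) of a deep ReLU network on $N$ samples is bounded away from singularity once some layer has roughly $N$ neurons. The layers after it need only logarithmic width. Nguyen, Mondelli and Montúfar proved this and asked whether gradient descent trains such networks. We show that, under He's or LeCun's initialization, it does not in general.

Let the last hidden layer have $m\ge\log N$ neurons, with $m$ at most a small power of $N$ and of the other widths. Then, however wide the wide layer and however small the step size, the rank of the NTK drops to $\mathrm{poly}(m)$ during training for any given balanced label vector. For sparse labels, and for balanced $\pm1$ labels after $\mathrm{poly}(m)$ adversarial flips, the network converges to zero on the entire training set. When the other layers have polynomial width, a convergence guarantee therefore needs $N^{\Omega(1)}$ neurons in the last hidden layer, exponentially more than the spectral bound needs.

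## 1 Introduction

Let $\sigma(x)=\max(0,x)$ and $[p]=\{1,\dots,p\}$. A ReLU network with $L$ layers and widths $d=n_0,n_1,\dots,n_{L-1},n_L=1$ computes

$$f_0(x)=x,\qquad g_l=W_l^Tf_{l-1},\quad f_l=\sigma(g_l)\quad(l\in[L-1]),\qquad f_L=W_L^Tf_{L-1},\tag{1}$$

where $W_l\in\mathbb R^{n_{l-1}\times n_l}$. Collect the weights in $\theta$. Given samples $x_1,\dots,x_N$, let $F_L(\theta)\in\mathbb R^N$ be the vector of outputs, $J$ its Jacobian, and $\bar K(\theta)=JJ^T$ the NTK matrix (Jacot et al., 2018). Derivatives are those returned by back-propagation with $\sigma'(0)=0$. For labels $Y=(y_i)$, gradient descent trains all the layers by

$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t),\qquad \mathcal L(\theta)=\tfrac12\|F_L(\theta)-Y\|_2^2.\tag{2}$$

Since $\|\nabla\mathcal L\|_2^2\ge2\lambda_{\min}(\bar K)\mathcal L$, the gradient cannot vanish at positive loss while $\lambda_{\min}(\bar K)$ stays away from zero.

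Nguyen, Mondelli and Montúfar (2021) bounded $\lambda_{\min}(\bar K(\theta_0))$ for networks with one layer of width $n_k=\tilde\Omega(N)$ in an arbitrary position $k$. Under He's or LeCun's initialization their bounds are tight and give $\Theta(n_k)$, even if the later layers have polylogarithmic width. They left open whether gradient descent converges on these architectures.

The published guarantees closest to this question each restrict it:

- Allen-Zhu et al. (2019) and Zou and Gu (2019) need every hidden layer to be polynomially wide.
- Nguyen and Mondelli (2020) allow a wide first layer followed by a pyramid, but their activation is smooth and its derivative is bounded away from zero.
- Nguyen (2021) treats the ReLU when the wide layer is the last hidden layer.

**Main contributions.** We show that the spectral bound does not extend along the training trajectory, and that gradient descent can fail. This happens under the standard initializations, at every depth $L\ge3$, and for every position of the wide layer other than the last hidden one.

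Let $m=n_{L-1}$ be at least $\log N$ and at most a small power of $N$ and of the other widths. First, for any bounded labels with nearly zero mean, with high probability

$$\min_t\ \operatorname{rank}\bar K(\theta_t)\le m^{35}.$$

This is Theorem 3.1. For polylogarithmic $m$, the rank thus falls from $N$ to $\mathrm{polylog}(N)$.

Second, the collapse can be permanent. If at most $N/\mathrm{poly}(m)$ labels are nonzero, then with high probability

$$F_L(\theta_t)\to0,\qquad \mathcal L(\theta_t)\to\tfrac12\|Y\|_2^2 .$$

For balanced $\pm1$ labels, flipping at most $m^{35}$ of them makes gradient descent stop at a point with $\bar K=0$ and loss $N/2$. This is Theorem 3.2.

The proof follows the whole trajectory and has three parts.

- ReLU features have nonzero mean. As a result, the pre-activations of each neuron in the last hidden layer move by nearly the same *shift* on all samples (Section 4).
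- The shifts suppress the random initial output by becoming very negative. A monotone quantity excludes the competing outcome in which neurons of opposite signs stay active and their means cancel (Section 5).
- When few active samples remain, the neurons decouple and each keeps lowering its own shift (Section 6).

## 2 Preliminaries

**Notations.** We write $m=n_{L-1}$, $n=\min_{0\le l\le L-2}n_l$, $a=W_L\in\mathbb R^m$ and $G_{ij}=g_{L-1,j}(x_i)$. The indices $i,i'$ range over samples, and $j,j'$ over neurons of the last hidden layer. Neuron $j$ is *active* on sample $i$ if $G_{ij}>0$. If no neuron is active on $i$, then $f_L(x_i)=0$ and row $i$ of $J$ vanishes. Hence $\operatorname{rank}\bar K$ is at most the number of samples with an active neuron.

Let $Z\sim\mathcal N(0,I_m)$, let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and put $\mu(v)=\mathbb E\,\sigma(Z_1+v)$. Then $\mu'=\Phi$.

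The depth $L\ge3$ is fixed and $N$ is sufficiently large. Implicit constants depend only on $L$, on $\beta$ below, and on the constants in Assumption 2.1. The same holds for a large constant $C_0$ and a small constant $c_0>0$. We choose $C_0$ last, so exponents written as $m^{O(1)}$ do not depend on it.

**Weight and data distribution.** The initial weights are independent, with $(W_l)_{pq}\sim\mathcal N(0,\beta/n_{l-1})$ for a constant $\beta>0$. He's initialization is $\beta=2$ and LeCun's is $\beta=1$. The next condition is implied by the data assumptions of Nguyen et al. (2021).

**Assumption 2.1 (Data).** The samples are i.i.d., with $\mathbb E\|x\|_2^2=\Theta(d)$ and $\mathbb E\|x-\mathbb Ex\|_2^2=\Omega(d)$. There is a constant $c>0$ such that $\mathbb P(|f(x)-\mathbb Ef(x)|>t)\le2e^{-ct^2}$ for every $1$-Lipschitz $f$ and every $t>0$.

**Assumption 2.2 (Widths).** For some $k\in[L-2]$ we have $n_0\le\dots\le n_k$ and $n_k\ge\dots\ge n_{L-1}$. Moreover,
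$$\log N\le m,\qquad m^{3C_0}\le\min(N,n).$$

There is no upper bound on $n_k$.

**Labels.** The labels may depend on the samples in any way, but they are independent of the initial weights. We call $Y\in[-1,1]^N$ *balanced* if $|\sum_iy_i|\le N/m^{C_0}$, and *sparse* if it has at most $N/m^{C_0}$ nonzero entries. Sparse vectors are balanced. Since $N/m^{C_0}\ge N^{2/3}$, uniformly random signs are balanced with high probability.

**Normalization.** Let $\omega=\mathbb E\|x\|_2^2/d$ and $\rho_0=\|\mathbb Ex\|_2^2/\mathbb E\|x\|_2^2$. For $l\ge1$ put

$$\dot\rho_l=1-\frac{\arccos\rho_{l-1}}{\pi},\qquad \rho_l=\rho_{l-1}\dot\rho_l+\frac{\sqrt{1-\rho_{l-1}^2}}{\pi}.$$

All the $\rho_l$ lie in $[0,1-\Omega(1)]$. For $l\ge1$ we also have $\rho_l\ge1/\pi$ and $\dot\rho_l\ge1/2$.

By homogeneity, multiplying all weights or all inputs by a constant is equivalent to multiplying $Y$ and $\eta$ by constants. In the proofs we therefore assume

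$$\beta=2,\qquad 2\omega(1-\rho_{L-2})=1,\qquad |y_i|=O(1),\qquad \Big|\sum_iy_i\Big|=O(N/m^{C_0}).\tag{3}$$

## 3 Gradient Descent with a Narrow Last Hidden Layer

**Theorem 3.1 (Collapse of the NTK).** *Let Assumptions 2.1–2.2 hold, and let $Y$ be balanced. With probability $1-O(1/m)$, for every step size $0<\eta\le c_0/(Nn_k)$ there is an iteration $t$ with*
$$\operatorname{rank}\bar K(\theta_t)\le m^{35}.$$

**Theorem 3.2 (Failure of gradient descent).** *Let Assumptions 2.1–2.2 hold. Each of the following statements holds with probability $1-O(1/m)$, simultaneously for all $0<\eta\le c_0/(Nn_k)$.*

*(a) If $Y$ is sparse, then $F_L(\theta_t)\to0$. For all large $t$, the output is exactly zero on every sample with a nonzero label, and $\operatorname{rank}\bar K(\theta_t)\le m^{35}$.*

*(b) If $Y\in\{\pm1\}^N$ is balanced, there is $Y'\in\{\pm1\}^N$ that differs from $Y$ in at most $m^{35}$ entries and has the following property. Gradient descent on $Y'$ stops after finitely many steps at a point where $F_L=0$, $\bar K=0$ and the loss is $N/2$.*

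The proofs are completed in Section 6. Combined with the known bound at initialization, they give a counterexample for each position of the wide layer.

**Corollary 3.3 (One wide layer is not enough).** *Fix $L\ge3$ and $k\in[L-2]$. Take standard Gaussian samples, $Y=(1,0,\dots,0)$, and*
$$n_k\ge N\log^3N,\qquad \log^2N\le m\le N^{1/(6C_0)},\qquad n_l=\lceil\sqrt N\rceil\ \text{ for all other } l\in\{0,\dots,L-2\}.$$
*With probability $1-o(1)$ we have $\lambda_{\min}(\bar K(\theta_0))=\Theta(n_k)$ and $\inf_\theta\mathcal L=0$, and yet $\mathcal L(\theta_t)\to1/2$ for every $0<\eta\le c_0/(Nn_k)$.*

**Proof.** We use Theorem 4.1 and Corollary 4.2 of Nguyen et al. (2021). Suppose that $n_k=\Omega(N\log^2N)$, that the widths before layer $k$ are $N^{\Theta(1)}$, and that all hidden widths grow faster than $\log N$. For Gaussian data and our initialization, those results give $\Omega(n_k)\le\lambda_{\min}(\bar K(\theta_0))\le O(\max_ln_l)$ and $\inf\mathcal L=0$ with probability $1-o(1)$. The last claim is Theorem 3.2(a). ∎

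The failure is not caused by large steps, since $\eta$ may be arbitrarily small. The upper limit on $\eta$ is the usual stability condition up to a constant, because the kernel in (4) below has largest eigenvalue $\Theta(Nn_k)$ before normalization. Nor is the collapse caused by hard labels: Theorem 3.1 also applies to linearly separable ones.

The results have three limitations. The constant $C_0$ is large and we have not optimized it, so the statements are asymptotic. The flips in Theorem 3.2(b) depend on the initialization, whereas the labels in part (a) do not. Finally, for dense labels chosen independently of the weights, we prove that the NTK collapses but not that it stays collapsed.

## 4 Reduction to a Common Shift

Let $\nabla G_{ij}$ be the gradient of $G_{ij}$ with respect to the hidden weights $W_1,\dots,W_{L-1}$. The next lemma is proved in Appendix B.

**Lemma 4.1.** *There are deterministic $\kappa=\Theta(1)$ and $0\le\chi=O(1)$ such that the following holds with probability $1-O(1/m)$. At initialization,*

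$$\frac{\langle\nabla G_{ij},\nabla G_{i'j'}\rangle}{\kappa n_k}=\mathbb 1_{j=j'}\,(1+\chi\mathbb 1_{i=i'})+O(n^{-1/4}).\tag{4}$$

*Moreover, let $1\le\varrho\le n^{1/12}$. Moving each hidden weight matrix by at most $\varrho/\sqrt{n_k}$ in Frobenius norm changes $G_{ij}$ by $O(\varrho)$ and $\nabla G_{ij}$ by $O(\varrho\, n^{-1/12}\sqrt{n_k})$.*

Put $\gamma=\eta\kappa Nn_k$, and choose $c_0$ so that $\gamma\le1/5$. Let $r_i(t)$ be the output minus the label of sample $i$ at iteration $t$, and let

$$P_{ij}(t)=a_j(t)\,r_i(t)\,\sigma'(G_{ij}(t)).$$

Step $t$ moves the hidden weights by $-\eta\sum_{i,j}P_{ij}(t)\nabla G_{ij}(\theta_t)$. Define

$$U_{ij}(t)=\frac\gamma N\sum_{s<t}P_{ij}(s),\qquad R(t)=\frac\gamma N\sum_{s<t}\sum_{i,j}|P_{ij}(s)|,$$

$$b_j(0)=\frac1N\sum_iG_{ij}(0),\qquad z_{ij}=G_{ij}(0)-b_j(0),\qquad b_j(t)=b_j(0)-\sum_iU_{ij}(t).$$

We call $b_j(t)$ the *shift* of neuron $j$. By Lemma A.2, there is $B=O(\sqrt{\log m})$ such that, with probability $1-O(1/m)$,

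$$\begin{gathered}m^{-3}\le|a_j(0)|\le m^{-1/3},\qquad \|a(0)\|_2\le2,\qquad |z_{ij}|\le m,\\ |b_j(0)|\le B,\qquad \Big|\sum_ja_j(0)\mu(b_j(0))\Big|\le m^{1/4}.\end{gathered}\tag{5}$$

From now on we work on the event of Lemma 4.1 and assume (5).

**Theorem 4.2 (Common shift).** *For any labels, if $R(t)\le n^{1/50}$, then for all $i,j$,*

$$\big|G_{ij}(t)-z_{ij}-b_j(t)+\chi U_{ij}(t)\big|\le n^{-1/25},\qquad |a_j(t)-a_j(0)|\le n^{-1/25}.$$

**Proof.** By Lemma 4.1, $\|\nabla G_{ij}\|_2=O(\sqrt{n_k})$ on the neighborhood with $\varrho=n^{1/12}$. While the hidden weights stay there, their path up to time $t$ has length $O(R(t)/\sqrt{n_k})$. By induction, they stay in the smaller neighborhood with $\varrho=O(n^{1/50})$.

Along the segment from $\theta_0$ to $\theta_t$, each pre-activation is continuous and piecewise polynomial. So back-propagation gives its derivative along the segment at all but finitely many points. Let $\bar\nabla_{ij}$ be the average of $\nabla G_{ij}$ over the segment. Then

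$$G_{ij}(t)-G_{ij}(0)=-\frac\gamma N\sum_{s<t}\sum_{i',j'}P_{i'j'}(s)\,\frac{\langle\bar\nabla_{ij},\nabla G_{i'j'}(\theta_s)\rangle}{\kappa n_k}.$$

Each fraction equals $\mathbb 1_{j=j'}(1+\chi\mathbb 1_{i=i'})+O(\varrho n^{-1/12})$. The main terms give $b_j(t)-b_j(0)-\chi U_{ij}(t)$. The error is $O(n^{1/25-1/12})\le n^{-1/25}$.

For the output layer, $a_j(s+1)-a_j(s)=-\eta\sum_iP_{ij}(s)G_{ij}(s)/a_j(s)$. Here $|G_{ij}(s)|=O(m+\varrho)$, and inductively $|a_j(s)|\ge m^{-3}/2$. The total change is $O(R(t)(m+\varrho)m^3/n_k)\le n^{-1/25}$. ∎

## 5 Descent of the Shifts

Set $u_0=9\sqrt{\log m}$, so that $\Phi(-u_0)\le m^{-40}$.

**Theorem 5.1 (All shifts become negative).** *Let $Y$ be balanced. With probability $1-O(1/m)$, the following holds for every $0<\gamma\le1/5$ and every $Y'$ with entries $O(1)$ that differs from $Y$ in at most $m^{35}$ entries. Gradient descent on $Y'$ has an iteration $t_1$ such that, for all $i,j$,*

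$$b_j(t_1)\le-u_0-1,\qquad |U_{ij}(t_1)|\le m^{-30},\qquad R(t_1)\le m^{O(1)}.$$

In this section $a$ without an argument means $a(0)$. We will show that the shifts follow approximate gradient descent on

$$V(b)=\tfrac12\,\mathbb E\Big(\sum_ja_j\sigma(Z_j+b_j)\Big)^2=\tfrac12M(b)^2+\tfrac12\sum_ja_j^2\operatorname{Var}\sigma(Z_j+b_j),$$

where $M(b)=\sum_ja_j\mu(b_j)$. Writing $\Phi_j=\Phi(b_j)$ and $\mu_j=\mu(b_j)$, we have

$$\partial_jV=a_j\sum_{j'}a_{j'}\,\mathbb E\big[\sigma(Z_{j'}+b_{j'})\mathbb 1_{Z_j+b_j>0}\big]=a_j\Phi_jM+a_j^2\mu_j(1-\Phi_j).\tag{6}$$

The last term always pushes $b_j$ down, but it is tiny when $b_j$ is large. Thus $V$ has near-stationary points at which neurons of both signs have large shifts and $M\approx0$. The next lemma shows that the trajectory avoids them. Put

$$q=1-\Phi(B+1),\qquad \delta=m^{-11}q\,\mu(-u_0-1),\qquad T=m/\delta^2.$$

Since $\mu(v)\ge\Phi(v-1)$ and $B,u_0=O(\sqrt{\log m})$, we have $T=m^{O(1)}$.

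**Lemma 5.2.** *Assume (5), and let $\gamma\le1/5$ and $t'\le T/\gamma$. Suppose that for all $t<t'$,*

$$b(t+1)=b(t)-\gamma\big(\nabla V(b(t))+e(t)\big),\qquad \|e(t)\|_\infty\le T^{-3}.\tag{7}$$

*Then $\|b(t')\|_\infty\le3T$. If $t'=\lfloor T/\gamma\rfloor$, there is $t_1<t'$ with $b_j(t_1)\le-u_0-1$ for all $j$.*

**Proof.** *Step 1: descent.* By (5), $V(b(0))\le\sqrt m$. Suppose $V(b(t))\le2\sqrt m$. Then $|M|\le2m^{1/4}$. As $\mu(1-\Phi)=O(\Phi)$ on $\mathbb R$, equation (6) gives

$$|\partial_jV|\le3m^{1/4}|a_j|\Phi_j\le\Phi_j.\tag{8}$$

The step therefore has length $O(m^{1/4})$. Since $M$ is $2$-Lipschitz, $|M|=O(m^{1/4})$ along it. The Hessian of $V$ is $\nabla M\nabla M^T+\operatorname{diag}\big(a_j\varphi(b_j)M+O(a_j^2)\big)$, so its norm along the step is at most $4+o(1)\le5$. As $\gamma\le1/5$,

$$V(b(t+1))\le V(b(t))-\tfrac\gamma2\|\nabla V(b(t))\|_2^2+\tfrac\gamma2\|e(t)\|_2^2 .$$

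The error terms sum to at most $mT^{-5}$, so $V\le2\sqrt m$ throughout. By (8), each coordinate moves by at most $2\gamma$ per step, which gives $\|b(t')\|_\infty\le3T$.

We also get $\gamma\sum_{t<t'}\|\nabla V\|_2^2\le3\sqrt m$. If $t'=\lfloor T/\gamma\rfloor$, some $t_1<t'$ therefore has $\|\nabla V(b(t_1))\|_2\le\delta$.

*Step 2: the neurons of one sign have bounded shifts.* Define $u_1$ by $\Phi(-u_1)=1/T$, and note that $u_1\ge B$. By (8), the steps that $b_j$ takes from below $-u_1$ have total length at most $2$. Hence $b_j(t)\ge-u_1-3$ and $\Phi(b_j(t))\ge T^{-2}$ at all times.

Let $h$ be an antiderivative of $1/\Phi$. It is concave and $h'\ge1$. By concavity, (6) and (7),

$$h(b_j(t+1))\le h(b_j(t))-\gamma\,\frac{\partial_jV+e_j(t)}{\Phi_j}\le h(b_j(t))-\gamma a_jM(b(t))+\frac\gamma T .$$

Summing over $t<t_1$ gives

$$h(b_j(t_1))\le h(B)+1-a_j\tau,\qquad \tau=\gamma\sum_{t<t_1}M(b(t)).$$

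The number $\tau$ does not depend on $j$. So $b_j(t_1)\le B+1$ holds either for all $j$ with $a_j>0$ or for all $j$ with $a_j<0$. Since $V$ is invariant under $a\mapsto-a$, we may assume the latter.

*Step 3: all shifts are negative at $t_1$.* Write $M=M_+-M_-$, where $M_\pm=\sum_{j:\,\pm a_j>0}|a_j|\mu_j$.

Suppose first that $M\le2m^3\delta$. For $a_j<0$, equation (6) and Step 2 give
$$a_j^2\mu_jq\le\partial_jV+|a_j|\Phi_jM\le3m^3\delta.$$
Hence $M_-\le3m^7\delta/q$ and $M_+\le M_-+2m^3\delta$.

Suppose instead that $M>2m^3\delta$. For $a_j>0$, both terms on the right of (6) are nonnegative, so each is at most $\delta$. The first gives $\Phi_j\le1/2$, and the second then gives $a_j^2\mu_j\le2\delta$. Hence $M_-\le M_+\le2m^4\delta$.

In both cases $M_\pm\le m^8\delta/q$. Therefore $\mu_j\le m^{11}\delta/q=\mu(-u_0-1)$ for every $j$. Since $\mu$ is increasing, the claim follows. ∎

**Proof of Theorem 5.1.** Let $\xi=T^{-5}$. With probability $1-O(1/m)$, for all $j,j'$ and all $v,v'\in\xi\mathbb Z\cap[-4T,4T]$, the three averages

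$$\frac1N\sum_i\mathbb 1_{z_{ij}+v>0},\qquad \frac1N\sum_iy_i\mathbb 1_{z_{ij}+v>0},\qquad \frac1N\sum_i\sigma(z_{ij'}+v')\mathbb 1_{z_{ij}+v>0}\tag{9}$$

are within $\xi$ of $\Phi(v)$, $0$ and $\mathbb E[\sigma(Z_{j'}+v')\mathbb 1_{Z_j+v>0}]$, respectively. Indeed, these are $m^{O(1)}$ estimates of precision $m^{-O(1)}$, so they follow from Lemma A.3, (3) and Chebyshev's inequality when $C_0$ is large. For the third average, restrict the function to $[-m,m]^m$ and divide it by $5T$. The restriction leaves the average unchanged by (5), and changes the expectation by $e^{-\Omega(m^2)}$.

We prove by induction on $t\le T/\gamma$ that (7) holds and $|P_{ij}(t)|\le mT$. Assume both before time $t$. Then $|U_{ij}(t)|\le mT^2/N$ and $R(t)\le m^2T^2$. Theorem 4.2 gives

$$|G_{ij}(t)-z_{ij}-b_j(t)|\le\xi,\qquad |a_j(t)-a_j|\le\xi .$$

Lemma 5.2 gives $\|b(t)\|_\infty\le3T$. Hence $|G_{ij}(t)|\le4T$ and $|P_{ij}(t)|=O(\sqrt m\,T)\le mT$.

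Round $b(t)$ to the nearest grid vector $v$, and make three replacements in $\frac1N\sum_iP_{ij}(t)$.

1. Replace $a(t)$ by $a$, and each $\sigma(G_{ij'}(t))$ by $\sigma(z_{ij'}+v_{j'})$. This costs $O(mT\xi)$.
2. Replace $\sigma'(G_{ij}(t))$ by $\mathbb 1_{z_{ij}+v_j>0}$. Only samples with $|z_{ij}+v_j|\le2\xi$ are affected. By (9) they form a fraction $O(\xi)$, so this costs $O(mT\xi)$.
3. Replace $Y'$ by $Y$. This costs $O(m^{35}/N)$.

By (9) and (6), the resulting average is $\partial_jV(v)+O(m\xi)=\partial_jV(b(t))+O(mT\xi)$. The total error is at most $T^{-3}$, which proves (7).

Lemma 5.2 now provides $t_1$, and the bounds on $U_{ij}$ and $R$ were obtained above. ∎

## 6 The Last Active Samples

After time $t_1$ few samples are active, and we need estimates relative to their number. Put

$$w=m^{-10},\qquad S_j(u)=\{i:z_{ij}>u\},\qquad N_u=N\Phi(-u).$$

Define $u_*$ by $N_{u_*}=m^{33}$. Then $u_0+1\le u_*\le\sqrt{2\log N}\le\sqrt{2m}$. Let $I_j=S_j(u_*)$ and $I=\bigcup_jI_j$. Since $\varphi(u)\le(u+1)\Phi(-u)$ for $u\ge0$,

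$$N_{u+\epsilon}\ge(1-2\sqrt m\,\epsilon)N_u\qquad(0\le u\le u_*,\ \epsilon\ge0).\tag{10}$$

Let $\mathcal U=(u_*+w\mathbb Z)\cap[0,u_*+2/m]$.

**Lemma 6.1.** *Let $Y$ be balanced. With probability $1-O(1/m)$, for all $j$ and all $u\in\mathcal U$:*

- *(E1) $\big||S_j(u)|-N_u\big|\le wN_u$ and $\big|\sum_{i\in S_j(u)}y_i\big|\le wN_u$.*
- *(E2) At most $wN_u$ elements of $S_j(u)$ lie in $\bigcup_{j'\ne j}S_{j'}(u_0)$.*
- *(E3) No element of $I_j$ lies in $\bigcup_{j'\ne j}S_{j'}(u_0)$.*

*If $Y$ is sparse, then in addition $y_i=0$ for all $i\in I$.*

**Proof.** There are $O(m^{11.5})$ pairs $(j,u)$, and $N_u\ge m^{33}/2$ on $\mathcal U$. By Lemma A.3, (3) and Chebyshev's inequality, (E1) fails for a given pair with probability $O(w^{-2}m^{-33})=O(m^{-13})$.

By the first-moment bound of Lemma A.3, the set in (E2) has expected size $O(m^{-39}N_u)$. Markov's inequality shows that (E2) fails with probability $O(m^{-29})$ per pair, and (E3) with probability $O(m^{-6})$ per neuron.

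Finally, a given sample lies in $I$ with probability $O(m^{34}/N)$. A union bound over the support of a sparse $Y$ gives the last claim. ∎

We now also work on this event. The sets $I_j$ are then disjoint, and $|I|\le2m^{34}\le m^{35}$.

Call a label vector $Y'$ *opposed* if its entries are $O(1)$, it agrees with $Y$ outside $I$, and $a_j(0)y_i'\le0$ for all $j$ and all $i\in I_j$. Call an iteration *regular* if the following hold for every $j$:

- (R1) $|a_j-a_j(0)|\le w$ and $b_j\le-u_0-1$.
- (R2) $G_{ij}\le z_{ij}+b_j+w$ for all $i$.
- (R3) $G_{ij}\ge z_{ij}+b_j-w$ for all but $m^{23}$ samples $i$.

Call neuron $j$ *crowded* if $b_j>-u_*-w$.

**Lemma 6.2.** *Consider a regular iteration of gradient descent on $Y$ or on an opposed $Y'$. Then $|P_{ij}|\le m^2$ and $\sum_i|P_{ij}|\le N$. If neuron $j$ is crowded, then*

$$\sum_iP_{ij}\ge\max\Big(m^{25},\ m^{-10}\sum_i|P_{ij}|\Big).\tag{11}$$

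*If it is not crowded, then it is active only on samples of $I_j$, and for opposed labels*

$$P_{ij}=\big(a_j^2\sigma(G_{ij})+|a_jy_i'|\big)\,\sigma'(G_{ij})\ge0 .\tag{12}$$

**Proof.** By (R1) and (5), $a_j$ has the sign of $a_j(0)$, $m^{-3}/2\le|a_j|\le1$, and $\|a\|_1\le3\sqrt m$. By (R2), $\sigma(G_{ij})\le m$. Hence $|P_{ij}|\le m^2$. Also, every neuron $j'$ is active only on samples of $S_{j'}(u_0)$.

Suppose $j$ is not crowded. By (R2) its active samples lie in $I_j$, so $\sum_i|P_{ij}|\le2m^{35}\le N$. By (E3), no other neuron is active on them. This gives (12).

Suppose $j$ is crowded. Let $A$ be its set of active samples, and let $u$ be the largest point of $\mathcal U$ with $u\le-b_j-w$. Then $u_0<u<u_*$, so $m^{33}\le N_u\le Nm^{-40}$. By (R2), $A\subseteq S_j(u)$. Hence

$$\sum_i|P_{ij}|\le2m^2N_u\le N.\tag{13}$$

Apart from the at most $m^{23}\le wN_u$ exceptions in (R3), the samples in $S_j(u+3w)$ are active, and those in $S_j(u+2/m)$ have $G_{ij}\ge1/m$. With (E1) and (10), this yields

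$$|S_j(u)\setminus A|=O(\sqrt m\,wN_u),\qquad \sum_i\sigma(G_{ij})\ge\frac{N_u}{2m}.\tag{14}$$

Let $\tilde y$ denote the labels in use. Then

$$\sum_iP_{ij}=a_j^2\sum_i\sigma(G_{ij})+a_j\sum_{i\in A}\sum_{j'\ne j}a_{j'}\sigma(G_{ij'})-a_j\sum_{i\in A}\tilde y_i .$$

The first term is at least $m^{-7}N_u/8$ by (14). The second has absolute value at most $m^2wN_u=m^{-8}N_u$ by (E2).

If the labels are $Y$, the third term is $O(\sqrt m\,wN_u)$ by (E1) and (14). If they are opposed, the samples in $A\cap I_j$ contribute a nonnegative amount. On $A\setminus I_j$ we have $y_i'=y_i$ by (E3), and

$$\Big|\sum_{A\setminus I_j}y_i\Big|\le\Big|\sum_{S_j(u)}y_i\Big|+\Big|\sum_{I_j}y_i\Big|+O(|S_j(u)\setminus A|)=O(\sqrt m\,wN_u).$$

In both cases $\sum_iP_{ij}\ge m^{-7}N_u/10$. Together with $N_u\ge m^{33}$ and (13), this gives (11). ∎

At a regular iteration, $b_j$ moves by at most $1$. If $b_j\le-m-1$, then neuron $j$ is inactive on all samples and $b_j$ does not move. Hence, if all iterations in $[t_1,t)$ are regular,

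$$b_j(t_1)-b_j(t)\le2m.\tag{15}$$

### 6.1 Proof of Theorem 3.2

In part (a), $Y'=Y$ is opposed by Lemma 6.1. In part (b), give the labels in $I_j$ the sign opposite to that of $a_j(0)$, and leave the others unchanged. Run gradient descent on $Y'$, and take $t_1$ from Theorem 5.1.

We show by induction that every $t\ge t_1$ is regular. Suppose that all iterations in $[t_1,t)$ are. By (11) and (12), each of them satisfies $\sum_iP_{ij}\ge m^{-10}\sum_i|P_{ij}|$. So $b_j$ is non-increasing up to time $t$. Combining this with (15) and (11) gives

$$\frac\gamma N\sum_{t_1\le s<t}\sum_i|P_{ij}(s)|\le2m^{11},\qquad \frac\gamma N\,\#\{s\in[t_1,t):j\text{ is crowded at }s\}\le2m^{-24}.\tag{16}$$

Thus $R(t)\le R(t_1)+2m^{12}\le n^{1/50}$, and Theorem 4.2 applies at time $t$. This proves (R1).

The quantity $P_{ij}(s)$ can be negative only when $j$ is crowded. By (16), $U_{ij}(t)\ge-m^{-30}-2m^{-22}$, which proves (R2).

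Also $\sum_i|U_{ij}(t)-U_{ij}(t_1)|\le2m^{11}$. So only $O(m^{21})$ samples have $\chi U_{ij}(t)>w/2$, which proves (R3) and completes the induction.

Now let $t\to\infty$ in (16). After finitely many steps no neuron is crowded. From then on, only samples in $I$ have an active neuron. Hence $\operatorname{rank}\bar K\le m^{35}$, and the output vanishes outside $I$. Moreover $P_{ij}(t)\to0$, so (12) gives $\sigma(G_{ij}(t))\to0$ and $F_L(\theta_t)\to0$. This proves (a).

In part (b), $|a_jy_i'|$ is bounded away from zero. Then (12) forces $\sigma'(G_{ij}(t))=0$ for all $i,j$ after finitely many steps. At that point $F_L=0$ and $J=0$. ∎

### 6.2 Proof of Theorem 3.1

Run gradient descent on $Y$. Take $t_1$ from Theorem 5.1, and let $t_2=t_1+\lceil m^{-23}N/\gamma\rceil$. Then $m^{-23}\le\frac\gamma N(t_2-t_1)\le2m^{-23}$.

We show by induction that every $t\in[t_1,t_2]$ is regular. Suppose that all iterations in $[t_1,t)$ are. When neuron $j$ is crowded, $b_j$ decreases. Otherwise $\sum_i|P_{ij}|\le2m^{35}$, so $b_j$ moves by at most $w$ and its next value is at most $-u_*$. Hence $b_j(t)\le-u_0-1$.

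Consider $\frac\gamma N\sum_{t_1\le s<t}\sum_i|P_{ij}(s)|$. The steps at which $j$ is not crowded contribute at most $4m^{12}$. By (11) and (15), the other steps contribute at most $m^{10}(2m+4m^{12})$. So $R(t)\le R(t_1)+m^{24}$, and Theorem 4.2 applies. Since $|U_{ij}(t)|\le m^{-30}+2m^{-21}$, iteration $t$ is regular.

If a neuron were crowded throughout $[t_1,t_2)$, its shift would drop by at least $m^{25}m^{-23}=m^2$, contradicting (15). So every neuron is not crowded at some step, and afterwards its shift stays at most $-u_*$.

At time $t_2$, neuron $j$ is therefore active only on samples of $S_j(u_*-w)$. By (E1) and (10), this set has at most $2m^{33}$ elements. Hence $\operatorname{rank}\bar K(\theta_{t_2})\le2m^{34}\le m^{35}$. ∎

## 7 Further Related Work

The spectral bound at initialization has been extended to smooth networks with minimal over-parameterization (Bombari et al., 2022) and to arbitrary separated data (Karhadkar et al., 2024).

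The closest work on training concerns bottlenecks. Liu et al. (2020) showed that a narrow layer can prevent the NTK from being constant. Littwin et al. (2021) described the dynamics of infinitely wide blocks joined by a finite bottleneck, and Theorem 4.2 takes the same view of the layers before the bottleneck. A change in the NTK does not by itself imply that it becomes singular or that training fails, which is what we prove.

Two ingredients of the mechanism are known. Inputs with nonzero mean create a large outlying eigenvalue (LeCun et al., 1991). At initialization, the expected gradient decreases the positive activations of the last hidden layer (Li et al., 2023), which corresponds to the last term of (6). In the appendices, the Gaussian conditioning argument follows Arora et al. (2019), and the count of sign changes follows Allen-Zhu et al. (2019).

Earlier proofs that gradient methods fail on ReLU networks use other mechanisms. Cheridito et al. (2021) use networks that are inactive from the start. Holzmüller and Steinwart (2022) treat two-layer networks on essentially one-dimensional data. Boursier and Flammarion (2025) use small initialization and a three-point data set. In Corollary 3.3 the data are high-dimensional Gaussian, the initialization is standard, and the smallest eigenvalue of the initial NTK has the largest possible order.

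## 8 Conclusions and Open Problems

A single wide layer gives the same smallest NTK eigenvalue wherever it is placed, but under standard initialization this does not make the network trainable. A sufficiently narrow last hidden layer turns itself off on almost all samples before fitting them, and widening the wide layer does not help.

The main open problem is to find the largest exponent $c$ for which failure occurs at $m=N^c$. We also do not know whether gradient descent recovers from the collapse for random $\pm1$ labels, or what happens when several equally narrow layers follow the wide one. Finally, the descent of the shifts is driven by the random initial output. Our results therefore do not exclude guarantees for other initializations, such as those with zero initial output.

## A Some Useful Estimates

All quantities in this appendix are evaluated at initialization. Let $\Sigma_l(x)=\operatorname{diag}(\sigma'(g_l(x)))$, and define the backward vectors

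$$A_{L-1}^{ij}=e_j,\qquad A_l^{ij}=\Sigma_l(x_i)W_{l+1}A_{l+1}^{ij}.$$

Then $\nabla_{W_l}G_{ij}=f_{l-1}(x_i)(A_l^{ij})^T$. Let $(\rho_l^{ii'},\dot\rho_l^{ii'})$ equal $(\rho_l,\dot\rho_l)$ if $i\ne i'$, and $(1,1)$ if $i=i'$.

**Lemma A.1.** *With probability $1-O(1/m)$, the following hold for all $i,i',j,j'$.*

- *(a) For $0\le l\le L-2$: $\ \langle f_l(x_i),f_l(x_{i'})\rangle/n_l=\omega\rho_l^{ii'}+O(n^{-1/4})$.*
- *(b) For $l\in[L-2]$: $\ \frac2{n_l}\operatorname{tr}(\Sigma_l(x_i)\Sigma_l(x_{i'}))=\dot\rho_l^{ii'}+O(n^{-1/4})$, and only $O(n_l^{2/3})$ coordinates of $g_l(x_i)$ have absolute value at most $n_l^{-1/3}$.*
- *(c) For $l\in[L-2]$: $\ \|W_{l+1}A_{l+1}^{ij}\|_\infty\le n_l^{-5/12}$.*
- *(d) For $l\in[L-1]$: $\ \langle A_l^{ij},A_l^{i'j'}\rangle=\mathbb 1_{j=j'}\prod_{p=l}^{L-2}\dot\rho_p^{ii'}+O(n^{-1/4})$.*
- *(e) For $l\in[L-1]$: $\ \|W_l\|_{\rm op}=O(1+\sqrt{n_l/n_{l-1}})$.*

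**Proof.** At each layer $l\le L-2$ we use $O(N^2m^2n_l)$ estimates, each failing with probability $\exp(-n_l^{\Omega(1)})$. Since $\log N\le m\le n^{1/(3C_0)}$, a union bound suffices. Part (e) is the standard norm bound for Gaussian matrices (Vershynin, 2018, Theorem 4.4.5).

*Parts (a) and (b).* Lipschitz concentration gives $\operatorname{Var}\|x\|_2=O(1)$ and $\|x_i\|_2=\sqrt{\omega d}+O(d^{1/4})$. For $i\ne i'$, apply it first in $x_i$ and then in $x_{i'}$ to get

$$\langle x_i,x_{i'}\rangle=\langle\mathbb Ex,x_{i'}\rangle+O(d^{3/4})=\|\mathbb Ex\|_2^2+O(d^{3/4}).$$

This is (a) for $l=0$.

Given layer $l-1$, the coordinates of $(g_l(x_i),g_l(x_{i'}))$ are i.i.d. centered Gaussian pairs. For $i\ne i'$, their variances are $2\omega+O(n^{-1/4})$ and their correlation is $\rho_{l-1}+O(n^{-1/4})$. A standard Gaussian pair $(X,X')$ with correlation $\rho_{l-1}$ satisfies $2\mathbb E\sigma(X)\sigma(X')=\rho_l$ and $2\mathbb P(X,X'>0)=\dot\rho_l$. Both expressions are Lipschitz in the correlation away from $\pm1$, and both equal $1$ when $X=X'$.

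Bernstein's inequality now gives (a) and the trace estimate in (b). The count in (b) is binomial with mean $\Theta(n_l^{2/3})$, so the Chernoff bound applies.

*Part (c).* Let $e\in\mathbb R^{n_l}$ be a unit vector determined by the samples and $W_1,\dots,W_l$. Then $\langle e,W_{l+1}A_{l+1}^{ij}\rangle$ is the inner product of column $j$ of $W_{L-1}$ with

$$\zeta=\Sigma_{L-2}(x_i)W_{L-2}^T\cdots\Sigma_{l+1}(x_i)W_{l+1}^Te,$$

where $\zeta=e$ if $l=L-2$. Each $W_p^T$ acts on a vector independent of it. Outside an event of probability $\exp(-n_l^{\Omega(1)})$, it multiplies the squared norm by at most $n_l^{1/(12L)}n_p/n_{p-1}$. The matrices $\Sigma_p$ do not increase norms. So $\|\zeta\|_2^2\le n_l^{-11/12}n_{L-2}$.

Given $\zeta$, the inner product is Gaussian with variance at most $2n_l^{-11/12}$. Hence, with the required probability,

$$|\langle e,W_{l+1}A_{l+1}^{ij}\rangle|\le n_l^{-5/12}.\tag{17}$$

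Taking $e$ to be each basis vector gives (c).

*Part (d).* The case $l=L-1$ is immediate, and we proceed downward. Write $W=W_{l+1}$, $v=A_{l+1}^{ij}$ and $v'=A_{l+1}^{i'j'}$. By induction, $v$ and $v'$ have norm $O(1)$.

Let $\Pi$ be the orthogonal projection onto the span of $f_l(x_i)$ and $f_l(x_{i'})$. Let $W'$ be an independent copy of $W$, and put $\tilde W=(I-\Pi)W+\Pi W'$. The vectors $v,v'$ depend on $W$ only through $\Pi W$. Therefore $\tilde W$ has the law of $W$ and is independent of $(v,v',\Sigma_l(x_i),\Sigma_l(x_{i'}))$.

We have $Wv=\tilde Wv+\Pi Wv-\Pi W'v$. As $\Pi$ has rank at most two, the last two terms have norm $O(n_l^{-5/12})$, by (17) and a Gaussian tail bound respectively. The same holds for $v'$. Finally, Bernstein's inequality gives

$$\langle\Sigma_l(x_i)\tilde Wv,\Sigma_l(x_{i'})\tilde Wv'\rangle=\frac2{n_l}\operatorname{tr}(\Sigma_l(x_i)\Sigma_l(x_{i'}))\,\langle v,v'\rangle+O(n^{-1/4}).$$

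Part (b) completes the induction. ∎

For the next two lemmas, condition on the samples, the labels and $W_1,\dots,W_{L-2}$, and assume Lemma A.1(a). The columns of $(G_{ij})$ are then independent centered Gaussian vectors. By (3), their covariance is $I_N+2\omega\rho_{L-2}1_N1_N^T$, up to $O(n^{-1/4})$ in each entry. Subtracting the column mean gives

$$\mathbb E\,z_{ij}z_{i'j}=\mathbb 1_{i=i'}+O(n^{-1/4}+N^{-1}).\tag{18}$$

**Lemma A.2.** *The bounds (5) hold with probability $1-O(1/m)$.*

**Proof.** The $a_j$ are i.i.d. $\mathcal N(0,2/m)$, so $\mathbb P(|a_j|<m^{-3})=O(m^{-5/2})$. The variables $b_j(0)$ and $z_{ij}$ are centered Gaussians with variance $O(1)$, and $N\le e^m$. Given $b(0)$ with $\|b(0)\|_\infty\le B$, the sum $\sum_ja_j\mu(b_j(0))$ is a centered Gaussian with variance $O(\log m)$. Gaussian and chi-squared tail bounds and a union bound give (5). ∎

**Lemma A.3.** *Let $z_i=(z_{ij})_{j\in[m]}$ and $\varepsilon=\min(N,n)^{-1/5}$. Let $\phi:\mathbb R^m\to[0,1]$ be measurable, put $\bar\phi=\mathbb E\phi(Z)$, and fix numbers $c_i=O(1)$. Then $\mathbb E\phi(z_i)\le2\bar\phi+N^{-3}$, and*

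$$\mathbb E\Big(\frac1N\sum_ic_i(\phi(z_i)-\bar\phi)\Big)^2=O\Big(\varepsilon\bar\phi^2+\frac{\bar\phi}N+N^{-3}\Big).$$

**Proof.** Let $i\ne i'$. By (18), on the cube $[-m,m]^{2m}$ the density of $(z_i,z_{i'})$ equals the standard Gaussian density times
$$\exp\big(O(m^3(n^{-1/4}+N^{-1}))\big)\in[1-\varepsilon,1+\varepsilon].$$
Under both laws, the complement of the cube has mass $e^{-\Omega(m^2)}\le N^{-3}$. The same holds for $z_i$ alone, which gives the first claim.

It follows that $|\mathbb E(\phi(z_i)-\bar\phi)(\phi(z_{i'})-\bar\phi)|=O(\varepsilon\bar\phi^2+N^{-3})$ and $\mathbb E(\phi(z_i)-\bar\phi)^2=O(\bar\phi+N^{-3})$. Expanding the square gives the second claim. ∎

## B Proof of Lemma 4.1

Work on the event of Lemma A.1. We have

$$\langle\nabla G_{ij},\nabla G_{i'j'}\rangle=\sum_{l=1}^{L-1}\langle f_{l-1}(x_i),f_{l-1}(x_{i'})\rangle\,\langle A_l^{ij},A_l^{i'j'}\rangle .$$

Parts (a) and (d) give (4) with

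$$\kappa=\omega\sum_{l=1}^{L-1}\frac{n_{l-1}}{n_k}\,\rho_{l-1}\prod_{p=l}^{L-2}\dot\rho_p,\qquad \kappa(1+\chi)=\omega\sum_{l=1}^{L-1}\frac{n_{l-1}}{n_k}.$$

All terms of the first sum are nonnegative, and the term $l=k+1$ is at least $2^{-L}/\pi$. Hence $\kappa=\Theta(1)$ and $0\le\chi=O(1)$.

For the second claim, fix $i,j$ and omit them from the notation. A superscript $0$ denotes the value at initialization, and $\Delta$ the change from it. Since $\varrho/\sqrt{n_k}\le1$, the perturbed weights still satisfy Lemma A.1(e). Put $\bar n_l=n_{\min(l,k)}$. By Assumption 2.2,

$$\|W_l\|_{\rm op}=O\big(\sqrt{\bar n_l/\bar n_{l-1}}\big),\qquad n_{l-1}\le\bar n_l\le n_k.$$

*Forward pass.* We have $\Delta g_l=W_l^T\Delta f_{l-1}+(\Delta W_l)^Tf_{l-1}^0$. By induction, $\|\Delta g_l\|_2=O(\varrho\sqrt{\bar n_l/n_k})=O(\varrho)$. In particular, $|\Delta G_{ij}|=O(\varrho)$.

*Sign changes.* Let $l\in[L-2]$. A diagonal entry of $\Sigma_l$ can change only if the corresponding coordinate of $g_l^0$ is at most $n_l^{-1/3}$ in absolute value, or that of $\Delta g_l$ is at least $n_l^{-1/3}$. By Lemma A.1(b), only $O(\varrho^2n_l^{2/3})$ entries change. Lemma A.1(c) then gives

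$$\|\Delta\Sigma_l\,W_{l+1}^0A_{l+1}^0\|_2=O(\varrho\, n_l^{1/3-5/12})=O(\varrho\, n^{-1/12}).$$

*Backward pass.* We have $\Delta A_{L-1}=0$ and

$$\Delta A_l=\Sigma_lW_{l+1}\Delta A_{l+1}+\Sigma_l\,\Delta W_{l+1}A_{l+1}^0+\Delta\Sigma_l\,W_{l+1}^0A_{l+1}^0 .$$

The last two terms have norm $O(\varrho n^{-1/12})$. By downward induction, $\|\Delta A_l\|_2=O(\varrho n^{-1/12}\sqrt{n_k/\bar n_l})$.

Finally, $\|f_{l-1}\|_2=O(\sqrt{n_{l-1}})$ and $\|A_l^0\|_2=O(1)$. Therefore

$$\|\Delta\nabla_{W_l}G_{ij}\|_F\le\|f_{l-1}\|_2\|\Delta A_l\|_2+\|\Delta f_{l-1}\|_2\|A_l^0\|_2=O(\varrho\, n^{-1/12}\sqrt{n_k}).$$

Summing over $l\in[L-1]$ completes the proof. ∎
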